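\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\pf}[1]{\noindent{\bf #1:}\ }
\newcommand{\QED}{\hfill Q.E.D.\medskip}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}

\title{\bf A Recurring Paradox for Admission Control:\\
Closed Priority Networks with No Limiting Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the admission rule that keeps $N$ jobs in a multiclass
queueing network, and show that the throughput need not converge as
$N\to\infty$. For every $J\ge2$ and $\varepsilon>0$ we construct a
$J$-station network, with exponential service times, Markov routing and
preemptive static priorities, whose throughput is infinitely often at
least $1-\varepsilon$ times the bottleneck capacity and infinitely often
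at most $(1+\varepsilon)/J$ times that capacity. The fall from one level
to the other is caused by a relative increase of order $\varepsilon$ in
$N$. The constants $1$ and $1/J$ are best possible for every $J$.
\end{abstract}

\section{Introduction}

Admission to a queueing network can be controlled by setting the rate at
which jobs enter, or by limiting the number of jobs inside. The second
method is known as window flow control in communication systems and as
CONWIP in manufacturing (Spearman, Woodruff and Hopp 1990). When jobs are
always waiting to enter, it turns the system into a closed network with
a population $N$ and a throughput $\theta(N)$.

One expects $\theta(N)$ to increase to the capacity $\theta^*$ of the
bottleneck station, as it does in closed Jackson networks. Monotonicity
holds for much more general single-class networks (Adan and van der Wal
1989), and Anselmi, D'Auria and Walton (2013) prove convergence of
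throughputs for product-form multiclass networks. Priorities can spoil
this picture. Harrison and Nguyen (1995) found a two-station closed
network whose throughput stays bounded away from $\theta^*$. Later work
bounded the throughput at large populations and gave conditions for it to
tend to $\theta^*$; see Jin, Ou and Kumar (1997) and Morrison and Kumar
(1998). For open priority networks, Dumas (1997) found non-monotone
stability conditions, and Ye (2007) exhibited a paradox for admission
control: in his examples, with three and four stations, lowering arrival
rates makes a stable network unstable.

We ask how severe Ye's paradox can be when the control is the population
limit, and whether it must disappear once the limit is large. We show
that with any number $J\ge2$ of stations it can recur at arbitrarily
large populations, each time covering almost the whole range
$[\theta^*/J,\theta^*]$ that a non-idling discipline permits. In
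particular $\lim\theta(N)$ need not exist. We know of no earlier
Markovian closed network with static priorities for which this limit was
shown not to exist.

Two ingredients of our construction are borrowed. One is the growing
oscillation of Kumar and Seidman (1990), Lu and Kumar (1991) and Rybko
and Stolyar (1992), which we use to measure the population. The other is
the observation that priorities can prevent classes at different stations
from being occupied together, which underlies the Harrison--Nguyen example
and the virtual stations of Dai and Vande Vate (2000).

Section 2 contains the network and the results, Section 3 the proofs, and
Section 4 some remarks and open questions.

\section{The Counter-example and Main Results}

The network has $J$ single-server stations and finitely many job classes.
A class $q$ belongs to one station, and its service requirements are
exponential with mean $m_q>0$. Routing between classes is Markovian, and
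all requirements and routing decisions are independent. Each station has
a fixed ranking of its classes and always serves the highest nonempty
one, with preemption. Service within a class is in order of arrival.

Jobs enter in a class $s$ and leave after service in a class $r$. Each
departure is replaced at once. We identify a job with its replacement, so
that $N$ jobs circulate. Let $D(t)$ be the number of class $r$ completions
by time $t$, and let $\theta(N)=\lim_{t\to\infty}D(t)/t$.

Let $w_j$ be the mean work that a job needs from station $j$ between entry
and departure, and put $\theta^*=1/\max_jw_j$. Station $j$ is busy for a
fraction $\theta(N)w_j$ of the time, and some station is always busy.
Hence, in every such network and from every initial state,
\begin{equation}\label{range}
\frac{\theta^*}{J}\ \le\ \frac1{w_1+\cdots+w_J}=\theta(1)\ \le\
\theta(N)\ \le\ \theta^* .
\end{equation}

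We now describe the example. Fix $J\ge2$ and $0<\varepsilon\le1/10$, and set
\[
R=J+4,\qquad \delta=\frac{\varepsilon}{20J},\qquad
\beta=\frac{\delta}{10RJ}.
\]
There are three more parameters: a large integer $n$, a small number
$\omega>0$ and a large number $M$. A job passes through three parts of the
network in turn.

\medskip\noindent{\it The core.} The route begins $s\to g$. After $g$ the
job goes to $a$ or to $u_0$, each with probability $1/2$. The first branch
is
\[
a\to h\to x\to y_1\to\cdots\to y_n .
\]
In the second branch, for $1\le j<J$, a job leaving $u_{j-1}$ follows
$p_j\to W_j$ with probability $1/(J-j+1)$ and goes to $u_j$ otherwise. A
job leaving $u_{J-1}$ follows $u_J\to W_J$. We call $W_1,\dots,W_J$ the
{\it work classes}. A job visits at most one of them, and visits each with
probability $1/(2J)$.

\medskip\noindent{\it The barrier.} This consists of $R$ {\it rounds}.
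Round $i$ is
\[
b_{i1}\to d_{i1}\to b_{i2}\to d_{i2}\to\cdots\to
b_{i,J-1}\to d_{i,J-1}\to e_i ,
\]
and $e_i\to b_{i+1,1}$ for $i<R$. Jobs come from the core by
$y_n\to b_{11}$, $W_J\to b_{11}$, and $W_j\to b_{1j}$ for $j<J$.

\medskip\noindent{\it The exit.} Here $e_R\to f$. From $f$ the job follows
$\ell\to c\to r$ with probability $M^{-2}$, and $c\to r$ otherwise.

\medskip
The following table places the classes at the stations, from highest to
lowest priority. Any fixed order may be used inside braces.
\begin{center}
\begin{tabular}{l|l}
Station $1$ & $s,\ h,\ x,\ g,\ u_0,\ W_1,\ u_1,\ u_J,\ \{b_{i1}\}_i,\ f$\\[2pt]
Station $j$, $1<j<J$ & $W_j,\ u_j,\ \{b_{ij}\}_i$\\[2pt]
Station $J$ & $\{d_{ij}\}_{i,j},\ \{y_i\}_i,\ p_1,\dots,p_{J-1},\ a,\ W_J,\
\{e_i\}_i,\ \ell,\ c,\ r$
\end{tabular}
\end{center}
The classes in the next table are called {\it quick}. Their means are
multiples of $\omega$, and we write $m_u=\varepsilon\omega/(4Jn)$.
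\begin{center}
\begin{tabular}{c|cccccc}
class & $g$ & $a$ & $y_i$ & $u_0$ & $u_j,\,p_j\ (j\ge1)$ & $h,x,b_{ij},f,r$\\
\hline
mean & $\omega/(2n)$ & $\omega/n^3$ & $2\omega/n$ & $\varepsilon\omega/n$ &
$m_u$ & $\omega$
\end{tabular}
\end{center}
The remaining means are as follows.
\begin{center}
\begin{tabular}{c|cccc}
class & $d_{ij},\,e_i$ & $s,\,c$ & $W_j$ & $\ell$\\ \hline
mean & $\beta$ & $4RJ\beta$ & $2J$ & $M$
\end{tabular}
\end{center}

\begin{thm}\label{main}
Let $J\ge2$ and $0<\varepsilon\le1/10$. The parameters $n,\omega,M$ can be
chosen so that the following holds. For every $N$ the queue length process
has a single recurrent class, so $\theta(N)$ does not depend on the initial
state. With $N_k=4n^k$, for all sufficiently large $k$:

\noindent (1) if $N_k/2\le N\le(1-2\varepsilon)N_k$, then
$\theta(N)\ge(1-\varepsilon)\,\theta^*$;

\noindent (2) if $(1-\varepsilon/2)N_k\le N\le(1-\varepsilon/4)N_k$, then
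$\theta(N)\le(1+\varepsilon)\,\theta^*/J$.

\noindent In particular, $\theta(N)$ has no limit as $N\to\infty$.
\end{thm}

By (\ref{range}), neither level can be improved except by removing
$\varepsilon$. In case (2) the throughput is at most
$(1+\varepsilon)\theta(1)$, so a huge population does hardly better than a
single job.

The theorem also gives a paradox of stability, of the kind considered by
Ye (2007). Suppose that jobs arrive in a Poisson stream of rate $\alpha$,
that at most $N$ are allowed inside, and that the others wait outside.
Call this system stable if its empty state is positive recurrent.

\begin{cor}\label{stab}
Take the network of Theorem \ref{main} and fix $\alpha$ with
$(1+\varepsilon)\theta^*/J<\alpha<(1-\varepsilon)\theta^*$. For all large
$k$, the system is stable for the limits $N$ in case (1) and transient for
those in case (2). Thus there are infinitely many $N$ at which raising the
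limit by one job destroys stability, and infinitely many at which it
restores stability.
\end{cor}

Here is the reason for this behavior. The barrier and the exit gather the
jobs after each pass, so the core typically starts with all $N$ jobs in
$g$. The classes $g,a,h,x,y_i$ then act as a clock. They release jobs from
$g$ in batches, beginning with a batch whose size does not depend on $N$,
and each batch is about $n$ times the one before. When $g$ runs out,
station $J$ is still serving the previous batch. The time that it needs to
finish, relative to $N$, depends on the fractional part of $\log_nN$.

During this time the classes $p_j$ are blocked. If the time is long, the
jobs pass through all the classes $u_j$ before any work class can obstruct
them. The $J$ work classes then run in parallel, and the pass takes about
$N$ time units. If the time is short, $W_1$ starts early and holds the
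other jobs in $u_1$. Next $W_2$ holds them in $u_2$, and so on. The work
classes then run one after another, and the pass takes about $JN$ time
units.

This describes typical passes only. With exponentially small probability
the gathering fails, and the network might then stay for an exponentially
long time in some other regime. The rare class $\ell$ deals with this. One
very long service in $\ell$ gathers all jobs from any state, and for large
$M$ such a service is far more likely than a failure.

\section{Regeneration Cycles and Proof of Theorem \ref{main}}

The parameters are chosen in the following order. The integer $n$ is given
by Lemma \ref{clock} and depends only on $J$ and $\varepsilon$. Next,
$\omega$ is taken so small that the sum $m_0$ of the means of the quick
classes satisfies
\begin{equation}\label{quick}
m_0\le\delta\beta .
\end{equation}
Finally $M\ge1/\delta$ is given by Lemma \ref{tail}.

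There are $RJ$ classes $d_{ij}$ and $e_i$. So the means of all classes other
than $\ell$ and the work classes add up to $m_0+9RJ\beta\le\delta$. The mean
work of a job outside the work classes is therefore at most
$\delta+1/M\le2\delta$. Each work class contributes mean work $1$, and hence
\begin{equation}\label{cap}
(1+2\delta)^{-1}\le\theta^*\le1 .
\end{equation}

\subsection{Regeneration Cycles}

Call the state with all $N$ jobs in $r$ {\it clean}, and start from it at
time $0$. Let $\sigma_0$ be the time of the $N$th completion in $r$, and let
$C$ be the first time after $\sigma_0$ at which the state is clean. The
interval $[0,C]$ is a {\it cycle}. A job is {\it regular} if it is in the
core at time $\sigma_0$, and is a {\it stray} otherwise. Let $\sigma_1\le C$
be the first time after $\sigma_0$ by which every regular job has left the
core. We begin with two facts that hold on every sample path.

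\begin{lem}\label{path}
(a) Class $s$ is never occupied together with any of $W_J,\ell,c$. For
$j<J$, no class $d_{ij}$ is occupied together with $W_j$. No class $d_{i1}$
is occupied together with $s$.

\noindent (b) A job that is in the core at some time in
$[\sigma_0,\sigma_1]$ does not go on to reach round $R$ by time $\sigma_1$.
\end{lem}

\pf{Proof}
(a) Jobs enter $s$ only from $r$, which is not served while one of
$W_J,\ell,c$ is occupied. They enter the set $\{W_J,\ell,c\}$ only from
$u_J$ or $f$, which are not served while $s$ is occupied. So no transition
creates a first violation. Likewise, jobs enter $d_{ij}$ only from
$b_{ij}$, which ranks below $W_j$, and below $s$ if $j=1$. They enter $W_j$
and $s$ only from $p_j$ and $r$, which rank below $d_{ij}$.

(b) Some regular job stays in the core throughout $[\sigma_0,\sigma_1)$. By
inspection of the routes, it changes station at most $J+1$ times. A
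complete round includes, at every station, a service in a class that ranks
below all core classes there. So the job in the core must change station
during each complete round of another job. No job can therefore make the
$J+2$ complete rounds $2,\dots,R-1$ within $[\sigma_0,\sigma_1]$. \QED

\begin{lem}\label{gather}
There is a constant $\kappa>0$, not depending on $M$, with the following
property. For all large $N$ there is an event $E_N$ of probability at least
$1-\exp(-\kappa N)$ on which $D(C)\le(1+\delta)N$, and on which the work
classes together receive at most $3JN$ units of service in $[0,C]$ and at
most $\delta N$ units in $[\sigma_1,C]$.
\end{lem}

\pf{Proof}
Let $\xi_q(1),\xi_q(2),\dots$ be the successive requirements in class $q$.
For a small constant $\nu>0$, let $E_N$ be the event that
\[
\Big|\sum_{l=i}^{i'}(\xi_q(l)-m_q)\Big|\le\nu N
\qquad\text{for all }q\ne\ell\text{ and }1\le i\le i'\le2N .
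\]
Chernoff's bound gives $\Prob(E_N^c)\le\exp(-\kappa N)$ for large $N$, where
$\kappa>0$ depends only on $\nu$ and the means other than $M$.

We work on $E_N$, and assume nothing about the routing decisions or the
requirements in $\ell$. The constants in $O(\nu N)$ below do not depend on
$\nu$, $M$ or $N$. Thus $\nu$ can be fixed, independently of $M$, so small
that all the comparisons below hold.

Until $D$ reaches $2N$, the service time given to a class $q\ne\ell$ in any
interval equals $m_q$ times its number of completions in that interval, up
to $O(\nu N)$. We apply this to the process stopped when $D$ reaches $2N$.
The estimates will show that $D\le N+O(\nu N)$ until the cycle ends. So the
stopping has no effect, and, since $D(t)\to\infty$ almost surely, the times
defined below are finite. There are three steps.

First, we show that there are few strays. Before $\sigma_0$, class $r$ is
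occupied and station $J$ is busy. By Lemma \ref{path}(a), whenever $s$ is in
service, station $J$ is serving a quick class or a class $d_{ij}$ or $e_i$.
No class has more than $D(t)$ completions by time $t$. If $s$ is empty at a
time $t\le\sigma_0$, it has had exactly $D(t)$ completions, and so
\[
4RJ\beta\,D(t)\le(RJ\beta+m_0)D(t)+O(\nu N).
\]
This gives $D(t)=O(\nu N)$. As $g$ is served only when $s$ is empty, only
$O(\nu N)$ jobs leave $g$ by time $\sigma_0$. Hence there are $O(\nu N)$
strays. By Lemma \ref{path}(b), all regular jobs are in rounds
$1,\dots,R-1$ at time $\sigma_1$, and each stray completes $r$ at most once
in $(\sigma_0,\sigma_1]$. Thus $D(\sigma_1)\le N+O(\nu N)$.

Next, we find a time $\sigma_2\ge\sigma_1$ at which
\begin{equation}\label{s2}
\begin{array}{l}
\text{the classes $d_{ij},e_i$ together hold at least $N/(2J)$ jobs,}\\
\text{the core and $r$ hold $O(\nu N)$ jobs, and
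$D(\sigma_2)\le N+O(\nu N)$.}
\end{array}
\end{equation}
At time $\sigma_1$ some station $j$ holds at least $0.9N/J$ regular jobs. If
$j=J$, take $\sigma_2=\sigma_1$. Otherwise let $\sigma_2$ be the first later
time at which $b_{1j},\dots,b_{Rj}$ are all empty. For
$t\in[\sigma_1,\sigma_2]$, let $B(t)$ be the number of completions in these
classes during $(\sigma_1,t]$.

Let $q$ be a core or exit class. After $\sigma_1$, a regular job must
complete $b_{Rj}$ before it visits $q$, and every job must complete $b_{Rj}$
between two visits to $q$. Therefore
\begin{equation}\label{count}
\text{$q$ has at most $B(t)+O(\nu N)$ completions in $(\sigma_1,t]$.}
\end{equation}
Station $j$ is busy throughout $[\sigma_1,\sigma_2)$. By Lemma
\ref{path}(a), it serves a quick class whenever one of
$d_{1j},\dots,d_{Rj}$ is occupied. By (\ref{count}), these $R$ classes thus
receive at most $m_0B(t)+O(\nu N)$ units of service in $(\sigma_1,t]$. By
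(\ref{quick}), they have at most $\delta B(t)+O(\nu N)$ completions. They
have $B(t)$ arrivals, so at time $t$ they hold at least
\begin{equation}\label{pile}
(1-\delta)B(t)-O(\nu N)
\end{equation}
jobs. They are empty whenever $c$ or $r$ is in service, and then
$B(t)=O(\nu N)$. So, by (\ref{count}), $c$ and $r$ have only $O(\nu N)$
completions in $(\sigma_1,\sigma_2]$. This gives the second line of
(\ref{s2}). The first line follows from (\ref{pile}) and
$B(\sigma_2)\ge0.9N/J$.

Finally, let $\sigma_3$ be the first time after $\sigma_2$ at which station
$J$ has no job outside $r$. We show that the state at $\sigma_3$ is clean.
Class $r$ is not served in $[\sigma_2,\sigma_3)$. So in
$(\sigma_2,\sigma_3]$ each class has at most $N$ completions, and each core
class has $O(\nu N)$. The total busy time of stations $1,\dots,J-1$ in this
interval is then at most some $L=m_0N+O(\nu N)$. By (\ref{s2}) and
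(\ref{quick}),
\[
\sigma_3-\sigma_2\ge\beta N/(2J)-O(\nu N)>2L .
\]
Hence these stations are all empty at some time in
$[\sigma_3-2L,\sigma_3]$. After that time, station $J$ sends them jobs only
from core classes and from the classes $d_{ij},e_i$. So at $\sigma_3$ they
hold at most $2L/\beta+O(\nu N)\le2\delta N+O(\nu N)$ jobs. All other jobs
are in $r$, so $c$ has had at least $N/2$ completions since $\sigma_2$. This
improves the last display to
\[
\sigma_3-\sigma_2\ge2RJ\beta N-O(\nu N).
\]
The classes other than $\ell,c,r$ receive at most $(RJ\beta+m_0)N+O(\nu N)$
units of service in the interval, which is less. So at some time in the
interval none of them is in service. Since $\ell,c,r$ rank lowest at their
station, all the other classes are then empty, and they stay empty until
$\sigma_3$.

Thus $C\le\sigma_3$ and $D(C)\le N+O(\nu N)$. The work classes together have
at most $D(C)$ completions in $[0,C]$ and $O(\nu N)$ in $[\sigma_1,C]$. Their
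means are $2J$, and the lemma follows. \QED

\begin{lem}\label{tail}
The clean state can be reached from every state. If $M$ is large enough,
then $\E[\,C+D(C);\,E_N^c\,]\to0$ as $N\to\infty$.
\end{lem}

\pf{Proof}
Let $\bar m$ be the sum of the means of all classes except $\ell$, and start
from any state. If $\ell$ is empty, it stays empty until the next completion
in $f$. Before then no job visits a class twice, so the mean wait is at most
$\bar mN$. Hence $\ell$ is occupied within time $2\bar mN$ with probability
at least $1/(2M^2)$.

Once $\ell$ is occupied, its first job has remaining requirement above
$2\bar mN$ with probability $\exp(-2\bar mN/M)$. Independently, with
probability at least $1/2$, the next $N$ requirements of all the other
classes add up to at most $2\bar mN$. If both events occur, $r$ stays blocked
until all jobs are in $\ell$, $c$ or $r$, which takes at most $2\bar mN$.
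From such a state the network becomes clean in mean time at most
$(M+\bar m)N$.

So, from any state, the clean state is reached within time $(6\bar m+2M)N$
with probability at least $(8M^2)^{-1}\exp(-2\bar mN/M)$. Also $\sigma_0$ is
at most the sum of the first $N$ requirements of all classes. For fixed $M$
it follows that
\[
\E C^2=O\big(N^2\exp(4\bar mN/M)\big).
\]
The same bound holds for $\E D(C)^2$, because the counting process $D$ has
intensity at most $1/m_r$. By the Cauchy--Schwarz inequality, the expectation
in the lemma is $O(N\exp(2\bar mN/M-\kappa N/2))$. Neither $\bar m$ nor
$\kappa$ depends on $M$, so any $M\ge8\bar m/\kappa$ will do. \QED

This proves the assertion on the recurrent class in Theorem \ref{main}. The
renewal-reward theorem gives
\begin{equation}\label{rr}
\theta(N)=\E D(C)/\E C .
\end{equation}
Let $V$ be the amount of time in $[0,C]$ during which only work classes are
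in service. The long-run fraction of such time is
$\E V/\E C\le\theta(N)\E V/N$, since $D(C)\ge N$. The fraction of time in
which some other class is in service is at most $2\delta\theta(N)$. Therefore
\begin{equation}\label{V}
1/\theta(N)\le2\delta+\E V/N .
\end{equation}

\subsection{The Clock}

Put $U=m_{u_0}N/2$. This is the mean work that $N$ jobs bring to class $u_0$.

\begin{lem}\label{clock}
Let $n$ be large enough in terms of $J$ and $\varepsilon$, let $k$ be large,
and let $N$ lie in one of the two ranges of Theorem \ref{main}. Start with
all $N$ jobs in $g$. Let $t_0$ be the time at which $g$ empties, and let $T$
be the service that the jobs then in $y_1,\dots,y_n$ still need before they
leave $y_n$. With probability at least $1-\delta$, all jobs are in
$a,y_1,\dots,y_n,u_0,b_{11}$ at time $t_0$, and
\[
T\ge\tfrac32U\quad\text{in case (1)},\qquad
\tfrac15U\le T\le\tfrac35U\quad\text{in case (2)}.
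\]
\end{lem}

\pf{Proof}
Before $t_0$, station 1 always serves $h$, $x$ or $g$, so jobs that reach
$u_0$ or $b_{11}$ stay there. We may therefore study $g,a,h,x,y_i$ alone,
with an infinite supply in $g$, and let $t_0$ be the $N$th completion in
$g$. Take $\omega$ as the unit of time. While $g$ is in service, it feeds
$a$ at rate $n$. All constants in $O(\cdot)$ in this proof are absolute.

Suppose that $a$ holds $z\ge1$ jobs and that $h,x,y_1,\dots,y_n$ are empty.
The following three stages form a {\it generation}.

(i) The first stage lasts until $a$ is empty. Call a busy period of $h$ an
{\it attempt}. The classes $y_i$ are empty when an attempt starts, and they
stay empty during it because $x$ is blocked. So $h$ has arrival rate $n^3$
and service rate $1$ until either $a$ empties (success) or $h$ empties
(failure). An attempt fails with probability at most $n^{-3}$. The
unrestricted birth--death process, conditioned to hit zero, has its two rates
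interchanged. So the mean number of jobs in an attempt, counted only if it
fails, is at most $n^{-3}/(1-n^{-3})$.

Thus the mean number of attempts is $O(1)$, and the mean number of jobs in
failed attempts is $O(n^{-3})$. Only those jobs can enter $y_1$ in this
stage. Class $g$ is served only outside attempts. At such times station $J$
is serving one of those jobs, or is performing a class $a$ service that will
start an attempt. So $g$ receives mean service time $O(n^{-3})$ and sends on
average $O(n^{-2})$ jobs to $a$. At the end of the stage the classes $y_i$
are empty, and $h$ and $x$ together hold $\tilde z\ge1$ jobs, where
$\E|\tilde z-z|=O(n^{-2})$.

(ii) Station 1 now empties $h$ and then $x$. Let $X_1,\dots,X_{\tilde z}$ be
the remaining requirements in $x$, which are exponential with mean $1$. Let
$Y_1,\dots,Y_{\tilde z}$ be the total requirements of these jobs in
$y_1,\dots,y_n$, which have mean $2$ and variance $4/n$. When $x$ empties,
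the unfinished work in the classes $y_i$ is
\[
G=\sum_{i=1}^{\tilde z}(Y_i-X_i)+I,\qquad
I=X_1+\max_{0\le l<\tilde z}\ \sum_{i=1}^{l}(X_{i+1}-Y_i).
\]
Here $I$ is the idle time of station $J$ while $x$ is being emptied. The
maximum of a random walk with step mean $-1$ and step variance $\varsigma^2$
has mean at most $\varsigma^2/2$ (Kingman 1962). Hence $\E I=O(1)$ and
$\E|G-z|=O(\sqrt z)$.

(iii) For the next $G$ time units, which we call the {\it window}, station 1
serves $g$ and station $J$ serves the classes $y_i$. At the end of the window
$h,x,y_1,\dots,y_n$ are empty and $a$ holds $z'$ jobs. Given $G$, the number
$z'$ is Poisson with mean $nG$. Hence $\E|z'-nz|=O(n\sqrt z)$.

By Markov's inequality, with probability $1-O(z^{-1/4})$,
\begin{equation}\label{gen}
|G/z-1|\le z^{-1/4}\qquad\text{and}\qquad|z'/(nz)-1|\le z^{-1/4}.
\end{equation}
Let $G_i$ and $Z_i$ be the values of $G$ and $z'$ in generation $i$. The first
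generation starts at the first arrival to $a$, with $z=1$. With probability
$1-O(n^{-2})$ it has $\tilde z=1$, and then $G_1=Y_1$. By Chebyshev's
inequality, $G_1/2$ and $Z_1/(2n)$ are within $n^{-1/4}$ of $1$ with
probability $1-O(n^{-1/2})$.

Apply (\ref{gen}) to the later generations in turn. As long as it holds, we
have $Z_i\ge n^i$ by induction, for large $n$. So the relative errors and the
failure probabilities both add up to $O(n^{-1/4})$. Thus, with probability
$1-O(n^{-1/4})$,
\[
G_i=2n^{i-1}\big(1+O(n^{-1/4})\big)\qquad\text{for all }i\ge1 .
\]
The first $k-1$ windows then have total length $O(n^{k-2})$. Outside windows,
$g$ receives mean service time $O(k)$ up to generation $k$, which is
negligible as $k\to\infty$.

Write $N=vN_k$, so that $1/2\le v\le1-\varepsilon/4$. By the law of large
numbers, the first $N$ services in $g$ take $2vn^{k-1}(1+o(1))$ time units
with probability tending to one. If $n^{-1/4}$ is small enough compared with
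$\varepsilon$, the time $t_0$ therefore falls in the $k$th window, and
\[
T=2n^{k-1}\big(1-v+O(n^{-1/4})\big),\qquad U=2\varepsilon vn^{k-1}.
\]
The ratio $(1-v)/(\varepsilon v)$ is at least $2$ in case (1) and lies in
$[0.25,0.53]$ in case (2). The lemma follows for large $n$. \QED

\subsection{Proof of the Theorem and the Corollary}

Consider a cycle. After the first completion in $r$, the content of $s$ is a
birth--death process with rates $1/m_r$ and $1/m_s$ until $s$ or $r$
empties. With probability at least $1-m_r/m_s\ge1-\delta$, class $r$ empties
first. There are then no strays, and all $N$ jobs are in $g$ when $s$
empties. By Lemma \ref{path}(b), no job reaches the exit before $\sigma_1$.

Call the cycle {\it typical} if this happens, the conclusion of Lemma
\ref{clock} holds, $E_N$ occurs, and the following law of large numbers
holds. In each core and barrier class, all partial sums of the first $N$
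requirements, and the corresponding routing counts, are within $N^{2/3}$ of
their means. For large $k$, a cycle is typical with probability at least
$1-3\delta$.

We keep the notation $t_0$ and $T$ of Lemma \ref{clock}, now measuring time
from the start of the cycle. In a typical cycle, up to time $\sigma_1$, each
work class receives $N+o(N)$ units of service, class $u_0$ receives
$U+o(N)$, and all classes outside the work classes together receive at most
$\delta N+o(N)$ after $t_0$. The terms $o(N)$ are uniform over typical cycles.

\medskip
\pf{Proof of Theorem \ref{main} (1)}
Take a typical cycle, so that $T\ge3U/2$. Throughout $[t_0,t_0+T)$ some class
$y_i$ is occupied, so $a$ and the classes $p_j$ are not served. Hence
$s,g,h,x,W_1,\dots,W_{J-1}$ stay empty. In this interval, therefore, one of
$u_0,\dots,u_J$ is in service whenever one of them is occupied. Their total
work is at most
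\[
U+Jm_uN/2+o(N)=\tfrac54U+o(N)<T,
\]
so they are all empty from $t_0+T$ until $\sigma_1$.

No time before $t_0+T$ counts towards $V$. At a later time before $\sigma_1$
that does count, the classes $p_j$ are empty, as they rank above $W_J$. So
every job that has still to complete a work class is already in it, and
every work class with work left is in service. Such times therefore have
total length at most $N+o(N)$. By Lemma \ref{gather}, the interval
$[\sigma_1,C]$ adds at most $\delta N$.

Thus $V\le(1+2\delta)N$ in a typical cycle. On the rest of $E_N$ we have
$V\le3JN$, and $V\le C$ always. By Lemma \ref{tail},
\[
\E V\le(1+2\delta)N+9J\delta N+o(1).
\]
Now (\ref{V}) gives $1/\theta(N)\le1+12J\delta\le1+\varepsilon$ for large
$k$. Since $\theta^*\le1$, the claim follows. \QED

\pf{Proof of Theorem \ref{main} (2)}
Take a typical cycle, so that $U/5\le T\le3U/5$. We prove the following
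statement by induction on $j=1,\dots,J-1$.
\begin{quote}
$(S_j)$ There is a time $\tau_j\in[\,jN-o(N),\ \sigma_1)$ at which every job
is in $u_j$ or in a class $b_{ij}$, and by which only $o(N)$ jobs have left
$u_j$.
\end{quote}
At such a time $u_j$ holds $(J-j)N/(2J)+o(N)$ jobs.

First we prove $(S_1)$. Let $t_1\ge t_0+U-o(N)$ be the time at which $u_0$
empties. Before $t_1$ the classes $W_1,u_1,b_{11}$ are not served, so the
classes $d_{ij}$ are empty. On $[t_0,t_0+T)$, station 1 serves $u_0$ and
station $J$ empties the classes $y_i$. At time $t_0+T$, class $p_1$ holds at
least $N/(10J)-o(N)$ jobs. It ranks above $a$, so it is then served without
interruption until it is empty. This takes at most
$m_uN/(2J)+o(N)\le U/16+o(N)$, and is over before $t_1$.

So $W_1$ holds at least $N/5-o(N)$ units of work at time $t_1$. Let $\tau_1$
be the next time at which it is empty. The classes $u_1$ and $b_{11}$ remain
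blocked until $\tau_1$. The classes $a,h,x,y_i,p_1$ rank above all other
occupied classes, and their total work is at most $\delta N+o(N)$. They are
therefore all empty before $\tau_1$. By time $\tau_1$, then, $W_1$ has
received all its $N+o(N)$ units of service, and every job is in $u_1$ or
$b_{11}$. This is $(S_1)$.

Next, assume $(S_j)$ with $j\le J-2$. From time $\tau_j$, class $u_j$ is
served without interruption until it empties at time $\tau_j+\Delta$, where
\[
\Delta=m_u(J-j)N/(2J)+o(N).
\]
Let $0\le t\le\Delta$. The classes $b_{ij}$ at station $j$ are blocked on
$[\tau_j,\tau_j+t)$. So the only jobs that reach a $d$ class in this interval
are those that complete a work class in it. There are at most $t/2+o(N)$ of
them, and each visits fewer than $J$ of the $d$ classes before it stops at
$b_{1j}$. The $d$ classes thus use at most $\delta t+o(N)$ of the time of
station $J$. All other classes above $p_{j+1}$ are empty.

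Class $p_{j+1}$ is fed at rate $1/((J-j)m_u)\ge1/(Jm_u)$. Let $\tau_j+t'$ be
the last time in $[\tau_j,\tau_j+t]$ at which it is empty. The number of jobs
that it sends to $W_{j+1}$ in $[\tau_j,\tau_j+t]$ is at least
\[
\frac{t'}{Jm_u}+\frac{t-t'-\delta t}{m_u}-o(N)\ \ge\ \frac{t}{2Jm_u}-o(N).
\]
Meanwhile $W_{j+1}$ has at most $t/(2J)+o(N)$ completions, and $m_u\le1/2$.
So at time $\tau_j+t$ it holds at least $t/(4Jm_u)-o(N)$ jobs. Thus $W_{j+1}$
is occupied from time $\tau_j+o(N)$ to time $\tau_j+\Delta$. Since
$J-j\ge2$, it then holds at least $N/(2J)-o(N)$ units of work.

Let $\tau_{j+1}$ be the next time at which $W_{j+1}$ is empty. Only $o(N)$
jobs leave $u_{j+1}$ by then, so the other work classes receive $o(N)$ units
of service in $[\tau_j,\tau_{j+1}]$. The stations other than $j+1$ therefore
work for at most $\delta N+o(N)$ in total in this interval. Since
$\delta<1/(2J)$, they are all empty at some time in
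$[\tau_j+\Delta,\tau_{j+1})$. They stay empty until $\tau_{j+1}$, because
jobs leaving $W_{j+1}$ remain at station $j+1$. Consequently $W_{j+1}$
receives $N-o(N)$ units of service between $\tau_j$ and $\tau_{j+1}$, and
$(S_{j+1})$ holds.

Finally, by $(S_{J-1})$, class $W_J$ has received only $o(N)$ units of
service by time $\tau_{J-1}$. Hence $C\ge\sigma_1\ge JN-o(N)$ in a typical
cycle. By (\ref{rr}) and Lemmas \ref{gather} and \ref{tail}, for large $k$,
\[
\theta(N)\le\frac{(1+\delta)N+o(1)}{(1-3\delta)(JN-o(N))}
\le\frac{1+5\delta}{J}.
\]
The claim follows from (\ref{cap}), as
$(1+5\delta)(1+2\delta)\le1+\varepsilon$. \QED

\pf{Proof of Corollary \ref{stab}}
The empty state can be reached from every state. While jobs wait outside, the
inside of the system evolves as the closed network with population $N$. That
network has finitely many states, and from each of them
$D(t)/t\to\theta(N)$ almost surely and in mean.

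If $\alpha<\theta(N)$, choose $t$ such that $\E D(t)\ge\alpha t+2$ from every
state of the closed network. When the outside queue is long enough, the mean
change in the total number of jobs over time $t$ is then at most $-1$.
Foster's criterion gives stability. If $\alpha>\theta(N)$, the strong law
shows that a sufficiently long outside queue never empties, with positive
probability. Such a queue can be reached from the empty state, so the system
is transient. Theorem \ref{main} now gives the result. \QED

\section{Discussion and Concluding Remarks}

Theorem \ref{main} shows that, for preemptive priority networks with $J$
stations, the supremum of $\limsup\theta(N)/\liminf\theta(N)$ is exactly $J$.
It also shows that the large-population throughput cannot in general be
summarized by one number, whether that number comes from a fluid model or
from a simulation at one large population. In our example, the first few
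service times of the clock fix the phase of an oscillation that later
involves all the jobs. Fluid scaling discards that phase.

The example uses preemption, random routing, many classes and widely
separated service times. We have not tried to make it small, and we do not
know whether the same range of oscillation occurs in closed re-entrant lines
with a fixed route. We also do not know how abruptly the throughput can
change. Our collapse needs an increase of order $\varepsilon N$ in the
population. It remains open whether $\theta(N+1)-\theta(N)\to0$ in every
closed priority network that has a single recurrent class for each $N$.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Adan, I. and van der Wal, J. (1989). Monotonicity of the throughput of
a closed queueing network in the number of jobs. {\it Oper. Res.} 37.

\item Anselmi, J., D'Auria, B. and Walton, N. (2013). Closed queueing
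networks under congestion: non-bottleneck independence and bottleneck
convergence. {\it Math. Oper. Res.} 38. arXiv:1207.0382.

\item Dai, J. G. and Vande Vate, J. H. (2000). The stability of two-station
multitype fluid networks. {\it Oper. Res.} 48.

\item Dumas, V. (1997). A multiclass network with non-linear, non-convex,
non-monotonic stability conditions. {\it Queueing Systems} 25.

\item Harrison, J. M. and Nguyen, V. (1995). Some badly behaved closed
queueing networks. In {\it Stochastic Networks}, Springer, 117--124.

\item Jin, H., Ou, J. and Kumar, P. R. (1997). The throughput of irreducible
closed Markovian queueing networks: functional bounds, asymptotic loss,
efficiency, and the Harrison--Wein conjectures. {\it Math. Oper. Res.} 22.

\item Kingman, J. F. C. (1962). Some inequalities for the queue $GI/G/1$.
{\it Biometrika} 49.

\item Kumar, P. R. and Seidman, T. I. (1990). Dynamic instabilities and
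stabilization methods in distributed real-time scheduling of manufacturing
systems. {\it IEEE Trans. Automat. Control} 35.

\item Lu, S. H. and Kumar, P. R. (1991). Distributed scheduling based on due
dates and buffer priorities. {\it IEEE Trans. Automat. Control} 36.

\item Morrison, J. R. and Kumar, P. R. (1998). On the guaranteed throughput
and efficiency of closed re-entrant lines. {\it Queueing Systems} 28.

\item Rybko, A. N. and Stolyar, A. L. (1992). Ergodicity of stochastic
processes describing the operation of open queueing networks.
{\it Problems Inform. Transmission} 28.

\item Spearman, M. L., Woodruff, D. L. and Hopp, W. J. (1990). CONWIP: a pull
alternative to kanban. {\it Internat. J. Production Res.} 28.

\item Ye, H.-Q. (2007). A paradox for admission control of multiclass
queueing network with differentiated service. {\it J. Appl. Probab.} 44.
arXiv:math/0610784.
\end{list}

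\end{document}
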